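# Black-Box Chaining of Source Codes and Its Optimal Length Exponent for Many Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any $K$ source codes with side information can be chained into one universal code with relative rate loss $\epsilon$ using $O(K^3/\epsilon^2)$ blocks. Among all chaining schemes, linear or not, that use the codes as black boxes and decode one block at a time, the best exponent of $1/\epsilon$ tends to $2$ as $K\to\infty$. For three decoders it lies between $1.5$ and $1.846$.

## I. Introduction

Polar codes attain the Slepian–Wolf limit with low complexity [1], but the code depends on the joint distribution of the source and the side information. When several decoders must be served at once, a standard remedy is the chaining construction of Hassani and Urbanke [2]. It links a number of code blocks so that different decoders can process them in different orders. Chaining has since been used for wiretap channels [3] and, in a nested form, for broadcast channels with three receivers [4].

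Ye and Barg [5] observed that in source coding, chaining needs no property of the component codes. Given one code for each of $K$ decoders, they build a single code whose rate exceeds the largest component rate by a factor $1+\epsilon$. Their construction nests two-decoder chains along a tree, and for the best tree it uses about
$$(D/\epsilon)^D\ \text{ blocks},\qquad D=\lceil\log_2K\rceil .$$
To our knowledge this is the best bound for arbitrary component codes, and no lower bound has been given. The staircase construction of [2] and the construction of Şaşoğlu and Wang [6] have lengths that do not depend on $K$, but both work inside the polar decoder.

In this paper we ask how many blocks chaining really needs, and in particular whether the exponent of $1/\epsilon$ must grow without bound as decoders are added. Section II defines black-box chaining and gives an explicit scheme with at most $25K^3/\epsilon^2$ blocks. For fixed $\epsilon$, a variant uses $K^{1+o(1)}$ blocks. Section III gives a self-similar scheme for three decoders with $O(\epsilon^{-1.846})$ blocks. The main result, proved in Section IV, is that no exponent below $2$ is attainable for all $K$, even by nonlinear black-box schemes. Section V collects the consequences.

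## II. Problem Statement and Coding Scheme

### A. Problem statement and preliminaries

Write $[n]=\{1,\dots,n\}$, and let $K\ge2$. Suppose that decoder $k\in[K]$ has side information $Y_k$ about a memoryless source $X$, and that we are given codes
$$f_k:\mathcal X^N\to\mathcal A,\qquad g_k:\mathcal A\times\mathcal Y_k^N\to\mathcal X^N .$$
Shorter codewords are padded, so that all codes share a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$. Source blocks $x[1],\dots,x[t]$ define an array $a_{i,k}=f_k(x[i])$. Decoder $k$ needs only the entry $a_{i,k}$ to recover $x[i]$. It can then compute the whole row $a_i=(a_{i,1},\dots,a_{i,K})$.

**Definition II.1.** A *$(K,t)$ chaining scheme* over $\mathcal A$ consists of a map $\phi:\mathcal A^{t\times K}\to\mathcal M$ and linear orders $<_1,\dots,<_K$ on $[t]$ such that each entry $a_{i,k}$ is a function of $\phi(a)$ and the rows $a_j$, $j<_k i$. Its *redundancy* is $r=\log_{|\mathcal A|}|\mathcal M|-t$. We denote by $\tau(K,\epsilon)$ the least $t$ for which a scheme with $r\le\epsilon t$ exists over some alphabet.

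The scheme must work for every array because nothing is assumed about the maps $f_k$. The constructions of [5, Secs. II and III] are of this form.

A scheme with $r\le \epsilon t$ gives a universal code of length $tN$ whose rate is at most $1+\epsilon$ times the padded component rate. Decoder $k$ calls $g_k$ once per block, in the order $<_k$. Up to its first error every call receives the correct codeword, so its error probability is at most $t$ times that of $(f_k,g_k)$.

For $K=2$, the scheme of [5] sends the $t+1$ symbols $a_{i,1}+a_{i-1,2}$, $1\le i\le t+1$. Here and below, entries outside the array are zero.

### B. Informal description: The case of $K=3$

Index the blocks by an $m\times m$ grid and send the $m^2+2m$ nontrivial sums
$$a_{(x,y),1}+a_{(x-1,y),2}+a_{(x,y-1),3}.$$
Decoder 1 proceeds by increasing $x+y$, decoder 2 by decreasing $x$, and decoder 3 by decreasing $y$. Each of them knows the other two terms of a sum by the time it needs its own.

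This works because each of the three shifts is a vertex of their convex hull. A convex polygon can have any number of vertices, so further decoders do not require further dimensions.

### C. Formal description of the coding scheme

**Theorem II.2.** *For every integer $d\ge1$ and $0<\epsilon\le1$,*
$$\tau(K,\epsilon)\le d\,\lceil K^{1/d}\rceil^{d+2}\,\lceil 2(d+1)/\epsilon\rceil^{d+1}.$$
*In particular, $\tau(K,\epsilon)\le25K^3/\epsilon^2$. The schemes work over every finite abelian group, and every entry of the array appears in exactly one transmitted sum.*

*Proof.* Let $\ell=\lceil K^{1/d}\rceil$ and $m=\lceil2(d+1)/\epsilon\rceil$. Choose distinct $u_1,\dots,u_K\in\{0,\dots,\ell-1\}^d$ and put $v_k=(u_k,\|u_k\|^2)$. Index the blocks by $B=[m\ell]^d\times[md\ell^2]$, and send
$$M_z=\sum_{l=1}^K a_{z-v_l,\,l},\qquad z\in\bigcup_l(B+v_l).$$
This union lies in a box whose sides are at most $1+1/m$ times those of $B$. The number of sums is therefore at most $e^{\epsilon/2}|B|\le(1+\epsilon)|B|$.

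The linear form $\theta_k(u,w)=w-2\langle u_k,u\rangle$ satisfies $\theta_k(v_l)-\theta_k(v_k)=\|u_l-u_k\|^2$. Let $<_k$ order the blocks by increasing $\theta_k$, with ties broken arbitrarily. The sum $M_{i+v_k}$ contains $a_{i,k}$. Its other terms lie in the rows $i+v_k-v_l$, $l\ne k$, where $\theta_k$ is strictly smaller than at $i$. Decoder $k$ can therefore subtract them. The second bound is the case $d=1$. ∎

The use of lattice points on a strictly convex surface goes back to Behrend [7]. Multidimensional coupling of code blocks has been used for another purpose, namely protecting LDPC codes against burst erasures [8].

The theorem also applies to the problem of [5, Sec. IV], in which each decoder sees only some of several encoders. Split the codeword of $f_k$ among the encoders seen by decoder $k$, and apply the scheme at each encoder. The orders do not depend on the alphabet, so they agree across encoders.

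## III. Shorter Chains for Three Decoders

For three decoders the grid is not optimal. The improvement starts from a scheme with four blocks. Write row $i$ as $(a_i,b_i,c_i)$ and send the seven symbols
$$a_1,\quad b_2,\quad c_3,\quad a_4+b_1,\quad b_4+c_2,\quad c_4+a_3,\quad a_2+b_3+c_1. \tag{1}$$
The three decoders succeed in the orders $(1,4,3,2)$, $(2,4,1,3)$ and $(3,4,2,1)$, respectively.

**Theorem III.1.** *For every $m\ge1$ and every finite abelian group, there is a chaining scheme for three decoders with $t=(11^m-3^m)/2$ and $r=3^m$. Hence*
$$\tau(3,\epsilon)=O(\epsilon^{-\gamma}),\qquad \gamma=\frac{\ln11}{\ln(11/3)}<1.846 .$$

*Proof.* A *template* is a bipartite graph on "blocks" and "sums", with edges colored $1,2,3$, that has two properties.

1. Every block meets exactly one edge of each color, and every sum meets at most one edge of each color.
2. For each $k$, the following orientation $D_k$ is acyclic: edges of color $k$ point from sums to blocks, and all other edges point from blocks to sums.

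A template defines a scheme. An edge of color $k$ at block $i$ puts $a_{i,k}$ into the sum at its other end, and decoder $k$ follows a topological order of $D_k$. The redundancy is the number of sums minus the number of blocks. Scheme (1) is a template with $11$ vertices and redundancy $3$.

We define the product of templates $G$ and $H$. Call a sum of $H$ a *$k$-port* if it meets no edge of color $k$. Replace each vertex $v$ of $G$ by a copy $H_v$ of $H$. For each edge $vv'$ of color $k$ in $G$ and each $k$-port of $H$, join the copies of that port in $H_v$ and $H_{v'}$ by an edge of color $k$. Finally, exchange the roles of blocks and sums in $H_v$ whenever $v$ is a block of $G$.

Every edge of the product joins a sum to a block, and no vertex meets a color twice. A block of the product is either a block of an unchanged copy or a former sum of an exchanged copy $H_v$. In the second case it receives all its missing colors, because $v$ meets all three colors. This proves property 1.

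Inside each copy, $D_k$ is the orientation of $H$ or its reverse. Between copies it follows the orientation of $G$. Both are acyclic, which proves property 2.

The numbers of vertices multiply under the product. So do the redundancies: if the factors have $s,s'$ sums and $b,b'$ blocks, the product has $ss'+bb'$ sums and $sb'+bs'$ blocks. The $m$-fold product of (1) thus has $11^m$ vertices and redundancy $3^m$, which gives the stated $t$. Since $r/t\le\frac{11}{4}(3/11)^m$, the bound on $\tau$ follows. ∎

## IV. Lower Bounds on the Length

### A. Statement and informal description

**Theorem IV.1.** *For every $\eta\in(0,1)$ there are constants $K_0$ and $C$ such that every $(K,t)$ chaining scheme with $K\ge K_0$, over any alphabet, satisfies*
$$r^2\ge t^{1-\eta}/C .$$

A simple argument (Proposition IV.4) shows that $r$ is at least the length of any common subsequence of two decoding orders. This cannot prove the theorem, because for every fixed $K$ there are $K$ orders whose pairwise common subsequences have length $O(t^{1/3})$ [9].

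Instead we pass to subsets of the blocks. A scheme restricted to a subset works only approximately, so we assign a cost to each decoder. We then choose a restriction that minimizes a suitable potential, and show that it has boundedly many blocks.

### B. Systems and their costs

Entropies are to the base $|\mathcal A|$. A *system* consists of:

- a nonempty set $S$ of $n$ blocks, with $K$ linear orders;
- independent uniform symbols $A_{i,k}\in\mathcal A$ for $i\in S$, $k\in[K]$;
- a finite-valued random variable $Z$, jointly distributed with these symbols in any way.

Write $A_U$ for the rows indexed by $U$, and put $S_k(i)=\{j:j<_ki\}$. A *$k$-prefix* is an initial segment of $<_k$, possibly $\emptyset$ or $S$. For disjoint $V$ and $T$, define
$$\psi(V)=I(Z;A_V)-|V|,\qquad\psi(V|T)=\psi(T\cup V)-\psi(T).$$
Since the rows are independent,
$$\psi(i|T)=K-1-H(A_i\mid Z,A_T). \tag{2}$$
This is nondecreasing in $T$, so $\psi$ is supermodular.

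Define the *deficit* and the *waste* of decoder $k$ at block $i$ by
$$\delta_k(i)=H(A_{i,k}\mid Z,A_{S_k(i)}),\qquad w_k(i)=\psi(i|S_k(i))+\delta_k(i),$$
and extend both additively to sets. If $T\not\ni i$ contains $S_k(i)$ for every $k$ in a set $\mathcal I$ of decoders, then (2) gives
$$\psi(i|T)\ge|\mathcal I|-1-\sum_{k\in \mathcal I}\delta_k(i). \tag{3}$$
In particular $w_k(i)\ge0$. Adding the elements of a set $U$ in the order $<_k$ gives
$$\psi(U)\le w_k(U)-\delta_k(U),\quad\text{with equality if $U$ is a $k$-prefix}. \tag{4}$$

The *cost* of decoder $k$ is
$$c_k=w_k(S)+\delta_k(S)=\psi(S)+2\delta_k(S). \tag{5}$$
Put
$$\bar c=\frac1K\sum_kc_k,\qquad p_{kl}=\frac{c_k+c_l}2,\qquad p=\min_{k\ne l}p_{kl}.$$
If $i$ is last in $<_k$, then (3) with $\mathcal I=\{k,l\}$ gives $w_k(i)+\delta_l(i)\ge1$. Hence every system satisfies
$$\bar c\ge p\ge1/2. \tag{6}$$

Let $\kappa(U)=\min_kc_k-\psi(U)$. This function is submodular, and it is nonnegative by (4). Consequently $\kappa(U\cup U')$ and $\kappa(U\cap U')$ are both at most $\kappa(U)+\kappa(U')$. By the equality case of (4),
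$$\kappa(P)\le c_k+\min_lc_l\quad\text{for every $k$-prefix }P. \tag{7}$$

A chaining scheme gives a system with $Z=\phi(A)$. Its deficits vanish, and all its costs equal $\psi(S)\le r$.

For disjoint $V\ne\emptyset$ and $T$, the *minor* $V|T$ is the system with block set $V$, the induced orders, and the variable $(Z,A_T)$. Its function $\psi$ is $\psi(\cdot|T)$, and a minor of a minor is a minor. We write $c_k(V|T)$, $\bar c(V|T)$ and $p_{kl}(V|T)$ for its costs.

**Lemma IV.2.** *For every decoder $k$ the following hold.*

*(a) If $T\subseteq T'$ are disjoint from $V$, then $c_k(V|T')\le c_k(V|T)+\psi(V|T')-\psi(V|T)$.*

*(b) $c_k(V|\emptyset)\le2w_k(V)-\psi(V)$.*

*(c) If $T$ and the nonempty sets $V_1,\dots,V_J$ are pairwise disjoint, then*
$$\sum_ac_k(V_a|T)\le2c_k+2\kappa(T)-\sum_a\psi(V_a|T).$$

*Proof.* (a) Additional conditioning does not increase deficits. Apply (5).

(b) Let $i\in V$ and $B=S_k(i)$. In the minor $V|\emptyset$, the deficit at $i$ exceeds $\delta_k(i)$ by
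$$I(A_{i,k};A_{B\setminus V}\mid Z,A_{B\cap V})\le I(A_i;A_{B\setminus V}\mid Z,A_{B\cap V})=\psi(i|B)-\psi(i|B\cap V).$$
So the new deficit is at most $w_k(i)-\psi(i|B\cap V)$. These bounds sum to $w_k(V)-\psi(V)$, and (5) gives the claim.

(c) The deficits of the minor $(S\setminus T)|T$ are at most the original ones. The cost of decoder $k$ in this minor, and hence its total waste, is at most $c_k-\psi(T)\le c_k+\kappa(T)$. Apply (b) to each $V_a$ inside this minor and add. ∎

### C. Boxes

Fix $k\ne l$. For a $k$-prefix $P$ and an $l$-prefix $Q$, let
$$\Phi(P,Q)=\psi(P\cup Q)+\delta_k(P)+\delta_l(Q).$$
By (3), $\Phi$ does not decrease when either prefix is extended. It ranges from $\Phi(\emptyset,\emptyset)=0$ to $\Phi(S,S)=p_{kl}$.

Given $k$-prefixes $P\subseteq P'$ and $l$-prefixes $Q\subseteq Q'$, we call $V=(P'\setminus P)\cap(Q'\setminus Q)$ a *box*. The *minor of the box* is $V|(P\cup Q)$. Two boxes are *opposed* if they can be numbered so that $P_1'\subseteq P_2$ and $Q_2'\subseteq Q_1$. The two decoders then visit them in opposite orders.

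**Lemma IV.3.** *(a) Every nonempty box satisfies*
$$p_{kl}(V|P\cup Q)\le\Phi(P',Q')-\Phi(P,Q).$$

*(b) If $V_1,\dots,V_J$ are nonempty, pairwise opposed boxes, then*
$$\sum_a\bar c(V_a|P_a\cup Q_a)\le2\bar c+25Jp_{kl}.$$

*Proof.* (a) Put $T=P\cup Q$. Let $\Delta_1,\Delta_2,\Delta$ be the increases of $\Phi$ from $(P,Q)$ to $(P',Q)$, $(P,Q')$ and $(P',Q')$, respectively. The sets $P'\cup Q$ and $P\cup Q'$ have intersection $T\cup V$ and union $P'\cup Q'$. Supermodularity therefore gives
$$\psi(V|T)\ge\Delta_1+\Delta_2-\Delta,$$
since the deficit terms cancel.

In the minor $(P'\setminus T)|T$, decoder $k$ still has all the original predecessors of each block. Its total waste there is thus at most $\psi(P'\setminus T|T)+\delta_k(P'\setminus P)=\Delta_1$. Lemma IV.2(b), applied in that minor, gives $c_k(V|T)\le2\Delta_1-\psi(V|T)$. Likewise $c_l(V|T)\le2\Delta_2-\psi(V|T)$. The sum of these two bounds is at most $2\Delta$.

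(b) Put $T_a=P_a\cup Q_a$, $R_a=P_a'\cap Q_a'$ and $T=\bigcup_a(R_a\setminus V_a)$. Since the boxes are opposed, $R_b\subseteq T_a$ for $b\ne a$. Hence the boxes are disjoint, and $T\subseteq T_a$ for all $a$.

By (7), the intersection of a $k$-prefix and an $l$-prefix has $\kappa\le4p_{kl}$. Each $R_a\setminus V_a$ is a union of two such sets, so $\kappa(T)\le8Jp_{kl}$. Moreover,
$$\psi(V_a|T)\ge\psi(V_a|R_a\setminus V_a)\ge-\kappa(R_a)\ge-4p_{kl}.$$
Averaging Lemma IV.2(c) over the decoders gives $\sum_a\bar c(V_a|T)\le2\bar c+20Jp_{kl}$.

By (5) and part (a), $\psi(V_a|T_a)\le p_{kl}(V_a|T_a)\le p_{kl}$. So by Lemma IV.2(a), replacing $T$ with $T_a$ adds at most $5p_{kl}$ to each term. ∎

The function $\Phi$ also gives a bound for small $K$.

**Proposition IV.4.** *Every $(K,t)$ chaining scheme has $r\ge K-1$. If $K\ge3$, it also has $r\ge t^{1/3}$.*

*Proof.* If $i$ is last in $<_1$, then $r\ge w_1(i)\ge K-1$ by (3).

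Beame and Huynh-Ngoc showed that among any three linear orders on $t$ elements, two agree on a subset of size at least $t^{1/3}$; see [9, Prop. 6]. Let these be $<_k$ and $<_l$. For each $i$ in the subset, adding $i$ to both prefixes $S_k(i)$ and $S_l(i)$ raises $\Phi$ by at least $1$, by (3). These steps lie on one increasing chain of pairs of prefixes, so their number is at most $p_{kl}\le r$. ∎

### D. Random unions

Razborov [10] proved that submodular complexity measures are small on random Boolean functions. His argument needs bounds for the variables and for their negations, whereas (7) says nothing about complements of prefixes. We therefore work on a slice, where negations have monotone expressions, as in Berkowitz's work on slice functions [11].

The *atoms* of a family of subsets of $S$ are the parts of the partition that the family generates.

**Lemma IV.5.** *Suppose that $\kappa\le b$ on the sets $\emptyset,S,P_1,\dots,P_j$. Let $f=\sum_e\mathbf 1_{P_e}$, and for an integer $\sigma$ put $E=\{f=\sigma\}$ and $T_0=\{f>\sigma\}$. Let $U$ contain each atom in $E$ independently with probability $1/2$. Then*
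$$\mathbb E\,\kappa(T_0\cup U)\le(j+1)^2b .$$

*Proof.* In a list of sets, replace two incomparable members by their union and intersection. This preserves the sum $F$ of the indicators, does not increase the sum of the values of $\kappa$, and strictly increases the sum of the squared sizes. Repeating the step ends with the chain of level sets of $F$. Hence $\kappa(\{F\ge u\})\le(j+1)b$ for every $u$, whenever $F$ is a sum of at most $j+1$ of the indicators $\mathbf 1_{P_e}$, with repetitions allowed.

For $X\subseteq E$ put $\kappa'(X)=\kappa(T_0\cup X)$ and $\bar X=E\setminus X$. The function $\kappa'$ is nonnegative and submodular. With $X_e=E\cap P_e$ we have
$$T_0\cup X_e=\{f+\mathbf 1_{P_e}\ge\sigma+1\},\qquad T_0\cup\bar X_e=\{f-\mathbf 1_{P_e}\ge\sigma\}.$$
So $\kappa'\le(j+1)b$ on each of $\emptyset$, $E$, $X_e$ and $\bar X_e$.

Let $U_e$ be a uniformly random union of the atoms of $X_1,\dots,X_e$ in $E$. Let $Y,Y'$ be independent copies of $U_{e-1}$. Then $U_e$ is distributed as
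$$(Y\cap X_e)\cup(Y'\cap\bar X_e)=(Y\cup\bar X_e)\cap(Y'\cup X_e).$$
Bounding $\kappa'$ once through each expression, and then using submodularity, we get
$$\begin{aligned}2\,\mathbb E\kappa'(U_e)&\le\mathbb E\big[\kappa'(Y\cap X_e)+\kappa'(Y\cup X_e)+\kappa'(Y\cap\bar X_e)+\kappa'(Y\cup\bar X_e)\big]\\&\le2\,\mathbb E\kappa'(U_{e-1})+2(j+1)b.\end{aligned}$$
Since $U_0\in\{\emptyset,E\}$ and $U_j$ is distributed as $U$, the lemma follows. ∎

### E. Proof of the main theorem

Fix $\eta\in(0,1)$. The *potential* of a system with $n$ blocks is
$$\Psi=p\,\bar c\,n^{\eta-1}.$$
In the next two proofs, $n',p',\bar c',\Psi'$ refer to the minor being constructed. The first lemma treats systems in which two decoders are much cheaper than the average.

**Lemma IV.6.** *There is an integer $s=s(\eta)$ such that every system with $n\ge s$ and $p\le\bar c/s$ has a minor of smaller potential.*

*Proof.* For an integer $L$, put
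$$s=\lceil L^{2/\eta}\rceil,\qquad\ell=\lfloor\log_2s\rfloor+1,\qquad D=(2L+1)\ell^2 .$$
Since $D=O_\eta(L\log^2L)$, we can fix $L$ so large that
$$27D^{1-\eta}/L<1,\qquad27D(2/s)^\eta<1. \tag{8}$$

Take $k\ne l$ with $p_{kl}=p$. Cut each of their orders into $s$ intervals of at most $2n/s$ blocks, using prefixes $P_0\subset\dots\subset P_s$ and $Q_0\subset\dots\subset Q_s$. This distributes the blocks among cells $(x,y)\in[s]^2$, and every rectangle of cells defines a box. Let
$$\lambda(x,y)=\lfloor L\,\Phi(P_x,Q_y)/p\rfloor,$$
and give cell $(x,y)$ the label
$$\Lambda(x,y)=\lambda(x-1,y-1)+\min\{\lambda(x,y),\,\lambda(x-1,y-1)+1\}.$$
The label lies in $\{0,\dots,2L\}$ and is nondecreasing in both coordinates.

*Step 1: a heavy family of opposed boxes.* The cells with a given label form a region $\{\alpha(x)<y\le\beta(x)\}$, where $\alpha$ and $\beta$ are nonincreasing with values in $\{0,\dots,s\}$. Write these integers with $\ell$ binary digits. For a cell of the region, let $v$ be the longest common initial string of $\alpha(x)$ and $y$. Let $v'$ be that of $y-1$ and $\beta(x)$.

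The cells with given $(v,v')$ are exactly those for which $\alpha(x)$, $y$, $y-1$ and $\beta(x)$ begin with $v0$, $v1$, $v'0$ and $v'1$, respectively. They form a rectangle.

Fix the lengths of $v$ and $v'$. If two rectangles have strings $v<\tilde v$, then all their cells satisfy $y<\tilde y$ and $\alpha(x)<\alpha(\tilde x)$, so $x>\tilde x$. The same argument applies if they differ in $v'$. These rectangles therefore define pairwise opposed boxes, and there are at most $s$ of them.

We have partitioned the cells into at most $D$ such families, each with a single label. One family holds $W\ge n/D$ blocks. By Lemma IV.3(b), the values of $\bar c$ in the minors of its nonempty boxes sum to at most $2\bar c+25sp\le27\bar c$. One of these minors has $\bar c'/n'\le27\bar c/W$, and thus
$$\frac{\Psi'}{\Psi}\le27\,\frac{p'}p\,\frac nW\Big(\frac{n'}n\Big)^{\eta}. \tag{9}$$

*Step 2: the two kinds of label.* Suppose that the label is even. Then $\lambda$ has the same value at the lower and upper corners of the rectangle, so $p'\le p/L$ by Lemma IV.3(a). Since $n'\le W$, the right side of (9) is at most $27D^{1-\eta}/L$.

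Suppose that the label is odd. Cells $(x,y)$ and $(x+1,y+1)$ cannot share an odd label, so the rectangle lies in one row or one column. Hence $n'\le2n/s$. Also $p'\le p$ by Lemma IV.3(a), so the right side of (9) is at most $27D(2/s)^\eta$.

In both cases (8) gives $\Psi'<\Psi$. ∎

The number of decoders matters only in the remaining case.

**Lemma IV.7.** *Let $s$ be as in Lemma IV.6. There are integers $h$ and $K_0$, depending only on $\eta$, such that every system with $K\ge K_0$, $n\ge h$ and $p>\bar c/s$ has a minor of smaller potential.*

*Proof.* Choose an integer $h$, and then an integer $\nu$, such that, with $j=8\nu h$,
$$208\,s\,(2/h)^\eta<1,\qquad88^2(j+1)^6\,s\,2^{-\nu}<1. \tag{10}$$
Put $K_0=2h^{2^\nu}+1$. By assumption,
$$\Psi>\bar c^{\,2}n^{\eta-1}/s. \tag{11}$$

Call decoder $k$ *cheap* if $c_k\le2\bar c$. At least $K/2$ decoders are cheap, and their prefixes have $\kappa\le3\bar c$ by (7). Cut each cheap order into $h$ intervals of at most $2n/h$ blocks. The *$k$-index* of a block is the number of its interval in $<_k$.

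We build a partition of $S$, starting from $\{S\}$. Call a part *large* if it has more than $2^{-\nu}n$ blocks, and *small* otherwise. For each cheap $k$ and each large part, select a most frequent $k$-index in that part. The blocks of the part with a different $k$-index are *$k$-strays*. As long as some cheap $k$ has more than $n/8$ strays, refine all parts by the $k$-index and select the most frequent indices anew.

A refinement at least halves the part containing each $k$-stray. A block can therefore be such a stray in at most $\nu$ refinements, and the process stops after at most $8\nu$ of them. The final parts are the atoms of $j$ prefixes of cheap orders, where we pad the list with empty prefixes.

*Case 1: the large parts hold at least $3n/4$ blocks.* There are fewer than $2^\nu$ large parts and more than $h^{2^\nu}$ cheap decoders. So two cheap decoders $k\ne l$ have the same selected index in every large part. After removing their strays, at least $n/2$ blocks remain, and each has equal $k$-index and $l$-index.

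These blocks lie in the $h$ diagonal boxes. By Lemma IV.3(a) and telescoping, the values of $p_{kl}$ in the minors of the nonempty diagonal boxes sum to at most $p_{kl}\le2\bar c$. One of these minors has $p'/n'\le4\bar c/n$. It has $n'\le2n/h$, and Lemma IV.3(b) with $J=1$ gives $\bar c'\le52\bar c$. By (10) and (11),
$$\Psi'\le208\,\bar c^{\,2}n^{\eta-1}(2/h)^\eta<\Psi .$$

*Case 2: the small parts hold more than $n/4$ blocks.* Apply Lemma IV.5 to the $j$ prefixes with $b=3\bar c$. Choose $\sigma\in\{0,\dots,j\}$ so that the small parts in $E$ hold at least $n/(4(j+1))$ blocks. Put $T=T_0\cup U$, so that $\mathbb E\kappa(T)\le3(j+1)^2\bar c$.

Let $V$ range over the parts in $E$. Changing whether $V$ belongs to $U$ preserves the distribution of $U$. Together with submodularity, this gives
$$\begin{aligned}-\mathbb E\sum_{V\not\subseteq U}\psi(V|T)&=\mathbb E\sum_{V\subseteq U}\big[\kappa(T)-\kappa(T\setminus V)\big]\\&\le\mathbb E\big[\kappa(T)-\kappa(T_0)\big]\le\mathbb E\kappa(T).\end{aligned}$$
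Lemma IV.2(c) now yields
$$\mathbb E\sum_{V\not\subseteq U}\bar c(V|T)\le2\bar c+3\,\mathbb E\kappa(T)\le11(j+1)^2\bar c .$$
The small parts in $E\setminus U$ hold at least $n/(8(j+1))$ blocks in expectation. Since costs are nonnegative, there are an outcome $U$ and a small part $V\not\subseteq U$ whose minor $V|T$ has $\bar c'/n'\le88(j+1)^3\bar c/n$. Using $p'\le\bar c'$ and $n'\le2^{-\nu}n$, and then (10) and (11), we get
$$\Psi'\le(\bar c'/n')^2\,(n')^{1+\eta}\le88^2(j+1)^6\,2^{-\nu}\,\bar c^{\,2}n^{\eta-1}<\Psi .\qquad∎$$

*Proof of Theorem IV.1.* Among the finitely many minors of the system of the scheme, including the system itself, take one of least potential. By Lemmas IV.6 and IV.7 it has fewer than $n_0=\max(s,h)$ blocks. By (6), its potential is at least $1/(4n_0)$. The whole system has potential at most $r^2t^{\eta-1}$. The theorem follows with $C=4n_0$. ∎

### F. Adaptive orders and errors

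For long component codes, nothing is gained by letting the orders depend on the data or by allowing the scheme to fail. Suppose that each decoder chooses its next block from the message and the rows it already knows. Suppose also that the decoders jointly succeed on at least half of all arrays.

Then one tuple of orders is used successfully on a set $\mathcal E$ of arrays of density at least $\theta=1/(2(t!)^K)$. Give $\mathcal A$ an abelian group structure. By random choice, some $\lceil\theta^{-1}tK\ln|\mathcal A|\rceil$ translates of $\mathcal E$ cover all arrays. To encode $a$, name a translate $\mathcal E+b$ that contains it and send $\phi(a-b)$.

This is a scheme in the sense of Definition II.1. For fixed $K$ and $t$, the added redundancy tends to zero as $|\mathcal A|\to\infty$. The lower bounds on $r$ therefore persist in this limit.

## V. The Optimal Length

Define the length exponent
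$$\gamma_K=\limsup_{\epsilon\to0}\frac{\log\tau(K,\epsilon)}{\log(1/\epsilon)}.$$
The construction of Ye and Barg gives $\gamma_K\le\lceil\log_2K\rceil$.

**Corollary V.1.**

*(a) $\gamma_K\le2$ for all $K$, and $\lim_{K\to\infty}\gamma_K=2$.*

*(b) $\tau(2,\epsilon)=\lceil1/\epsilon\rceil$, and $3/2\le\gamma_3<1.846$.*

*(c) If $K\to\infty$ and $\epsilon\to0$ with $\log K=o(\log(1/\epsilon))$, then $\tau(K,\epsilon)=\epsilon^{-2+o(1)}$.*

*(d) If $\epsilon\in(0,1]$ is fixed and $K\to\infty$, then $\tau(K,\epsilon)=K^{1+o(1)}$.*

*Proof.* Substituting $r\le\epsilon t$ in Theorem IV.1 gives $\tau(K,\epsilon)\ge(C\epsilon^2)^{-1/(1+\eta)}$ for $K\ge K_0(\eta)$. Together with Theorem II.2 for $d=1$, this proves (a) and (c). Part (b) follows from the two-decoder chain, Theorem III.1 and Proposition IV.4. For (d), Proposition IV.4 gives $\tau\ge(K-1)/\epsilon$, and Theorem II.2 gives $\tau=O_{d,\epsilon}(K^{1+2/d})$ for every $d$. ∎

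These lower bounds concern chaining in the sense of Definition II.1. They do not apply to universal codes that exploit the structure of the component codes. The threshold $K_0(\eta)$ given by our proof is very large. We have not determined $\gamma_K$ for any fixed $K\ge3$, and we do not know whether $\gamma_K=2$ for some finite $K$.
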